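\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\mfC{{\mathfrak C}}
\def\mfD{{\mathfrak D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\cost}{cost}

\title[Decoding Random Errors in Minor-Closed Families]
{Decoding Random Errors in Minor-Closed Families of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matroid decomposition yields polynomial-time maximum-likelihood (ML) decoders
for certain minor-closed families of binary linear codes, but ML decoding is
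NP-hard in others. We show that every proper minor-closed family has a
polynomial-time decoder when the noise is random and sufficiently weak. Suppose
that a length-$n$ code from such a family recovers from random erasures of rate
$q$ with probability at least $1/2$. Then, on any discrete memoryless channel
with Bhattacharyya parameter at most $(cq/\log n)^{2+\epsilon}$, a randomized
polynomial-time algorithm finds an ML codeword with high probability. Here
$c>0$ depends only on the family, and $\epsilon>0$ is fixed. The factor
$\log n$ is not needed if the family omits some co-graphic code. In that case,
every sequence of codes with a positive noise threshold under ML decoding has a
positive, possibly smaller, threshold under polynomial-time decoding. The same
holds for codes given by parity-check matrices with bounded column weights and
arbitrary row weights. We also show that, in every proper minor-closed family,
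minimum distance $K\log^3 n$ suffices for polynomial-time decoding on any fixed
binary symmetric channel of positive capacity, where $K$ depends on the family
and the channel. The proofs do not use the matroid structure theorem.
\end{abstract}

\maketitle

\section{Introduction}

Maximum-likelihood (ML) decoding of binary linear codes is NP-hard \cite{BMvT},
and it is natural to ask which structural properties of a code make it easier.
Kashyap \cite{kashyap} approached this question through minors, the codes
obtained from a given code by puncturing and shortening. Translating results of
Gr\"otschel and Truemper \cite{GT}, he showed that ML decoding takes polynomial
time in minor-closed families whose members can be efficiently decomposed into
graphic codes and finitely many exceptional codes. The decoder follows the
decomposition and solves a matching problem in each graphic piece.

Those families are rather special. In this paper we ask what can be done in an
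arbitrary \emph{proper} minor-closed family, that is, one that omits at least
one binary linear code. A decoder that is efficient on all received words is
too much to hope for, since the co-graphic codes form such a family, and
decoding them includes the maximum cut problem. A channel, however, does not
choose its output adversarially. The relevant question is whether a code from
such a family that \emph{can} be decoded from random errors can also be decoded
from random errors efficiently. Without the assumption on minors, the answer is
believed to be no: decoding random linear codes is a standard hard problem in
cryptography, even at very low noise \cite{alekhnovich}.

Earlier work on general minor-closed families has dealt mainly with code
parameters. Nelson and van Zwam \cite{NvZ} showed that no proper minor-closed
family is asymptotically good, using a structure theorem announced by Geelen,
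Gerards and Whittle \cite{GGW}. On the algorithmic side, Geelen and Kapadia
\cite{GK} compute the minimum distance of low-rank perturbations of graphic and
co-graphic codes, and low-weight codewords of regular codes have been studied
in \cite{GV,CCZ,streit}. Finding low-weight codewords, however, only helps to
correct a number of errors comparable to the minimum distance. A graphic code
of constant rate has minimum distance $O(\log n)$, and yet it may correct a
linear number of random errors. For low-density parity-check (LDPC) codes, that
many errors can be corrected because weak noise forms only small connected
clusters in the Tanner graph \cite{KP,gottesman,qldpc}. This argument needs
bounds on both the row and the column weights of a parity-check matrix. Even
graphic codes need not have such a matrix.

Our main result is a decoder that applies to all proper minor-closed families.
Suppose that a code of length $n$ from such a family recovers, with probability
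at least $1/2$, from random erasures of rate $q$. We show that an exact ML
codeword can then be found in randomized polynomial time, with high
probability, on every channel whose Bhattacharyya parameter is at most
$(cq/\log n)^{2+\epsilon}$. In particular, codes that have a positive noise
threshold under ML decoding can be efficiently decoded from about $n/\log^5 n$
random errors. If the family omits even one co-graphic code, then the logarithm
disappears, and such codes can be efficiently decoded from a constant fraction
of random errors. We do not claim to reach the ML threshold itself.

Section~\ref{sec:prelim} contains the definitions that we need. In
Section~\ref{sec:light} we extract the one consequence of excluding a minor
that the decoder uses. However the coordinates are weighted, and whichever
parity checks have been used so far, there is a new parity check of small
weight. Codes with column-sparse parity-check matrices share this property, and
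so our main result applies to them too, with no restriction on row weights.

The central argument is in Section~\ref{sec:order}. We order the parity checks
so that each one is unlikely to remove any of the ambiguity that a random
erasure pattern leaves after the earlier checks. A correlation inequality then
bounds the number of minimal words that satisfy all the earlier checks and
violate the next one. It also bounds the number of unions of such words. This
bound takes the place of the count of connected sets in a Tanner graph of
bounded degree.

The decoder is given in Section~\ref{sec:ML}. It starts from the hard decision,
imposes the checks one at a time, and restores optimality after each check by
adding a single minimal word. With high probability, all the words needed come
from a list of polynomial size. In the same section we state a complementary
result for channels that are not weakly noisy: in a proper minor-closed family,
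minimum distance of order $\log^3 n$ suffices for polynomial-time decoding on
any fixed binary symmetric channel (BSC) of positive capacity.
Section~\ref{sec:conclusion} lists what remains open. Two of the longer proofs
are given in appendices.

\section{Codes, Minors and Channels\label{sec:prelim}}

All codes are binary and linear, logarithms are natural, and $n\geq 2$. We
identify a word in $\F_2^n$ with its support, a subset of $[n]=\{1,\ldots,n\}$.
Given numbers $w_1,\ldots,w_n$ and a set $S\subset[n]$, we write
$w(S)=\sum_{i\in S}w_i$. When the $w_i$ are non-negative, we call $w$ a
\emph{weighting} and $w(S)$ the \emph{weight} of $S$.

For a code $\cC$ and a set $S$, let $\cC[S]$ be the subcode consisting of the
codewords contained in $S$. Apart from its zero coordinates, this is the code
obtained by shortening $\cC$ outside $S$. The \emph{support} $\supp\cC$ is the
union of all codewords. A \emph{circuit} of $\cC$ is a minimal nonzero
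codeword. Every codeword is a disjoint union of circuits. We will use one
standard fact from matroid theory \cite[Section~4.1]{oxley}: if $i,j,k$ are
distinct coordinates, some circuit contains $i$ and $j$, and some circuit
contains $j$ and $k$, then some circuit contains $i$ and $k$.

A \emph{minor} of $\cC$ is a code obtained from it by puncturing and
shortening. A family of codes is \emph{minor-closed} if it contains every code
equivalent to a minor of one of its members. It is \emph{proper} if it is not
the family of all codes. The duals of the members of a proper minor-closed
family again form such a family. For a graph $\cG$, the \emph{graphic} code
$\cC(\cG)$ has the incidence matrix of $\cG$ as a parity-check matrix. Its
dual, the code of cuts of $\cG$, is called \emph{co-graphic}.

A \emph{$q$-random} subset of a set contains each element independently with
probability $q$.

\begin{definition}
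A code $\cC$ of length $n$ \emph{tolerates erasure rate $q$} if
$\Pr[\cC[G]\neq\{0\}]\leq 1/2$ for a $q$-random subset $G$ of $[n]$.
\end{definition}

Consider a binary-input discrete memoryless channel with transition
probabilities $W(y|x)$. Its \emph{Bhattacharyya parameter} is
$Z=\sum_y\sqrt{W(y|0)W(y|1)}$. For the BSC with crossover probability $p$, this
is $2\sqrt{p(1-p)}$. Given a received word $y$, an \emph{ML codeword} is one
that minimizes
$$
\cost(x)=-\sum_{i=1}^n\log W(y_i|x_i).
$$
The value $+\infty$ is allowed. If $x^\circ$ is the transmitted codeword, put
$\lambda_i=\log\bigl(W(y_i|x_i^\circ)/W(y_i|1-x_i^\circ)\bigr)$. Then
$\cost(x^\circ)$ is finite, and
$\cost(x^\circ+x)=\cost(x^\circ)+\lambda(x)$ for all $x$. The $\lambda_i$ are
independent and $\E e^{-\lambda_i/2}=Z$. Hence, by Markov's inequality,
\begin{equation}
\Pr[\lambda(S)\leq 0]\leq Z^{|S|}\qquad\text{for every }S\subset[n].
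\label{eq:bhatt}
\end{equation}

Our algorithms receive a parity-check matrix as part of their input. They may
toss biased coins, and may add and compare log-likelihoods at unit cost. We say
that a task can be carried out \emph{efficiently} if, for each constant $a$,
some randomized algorithm running in time polynomial in $n$ succeeds with
probability at least $1-n^{-a}$. Polynomially many such tasks can together be
carried out efficiently. The degree of the polynomial may depend on the family
of codes under consideration.

\section{Light Parity Checks\label{sec:light}}

We first record some facts about low-weight codewords in minor-closed families.

\begin{proposition}
Let $\mfD$ be a proper minor-closed family. There is a constant $K$ such that
the following hold for every $\cD\in\mfD$ of length at most $n$ and dimension
$k\geq1$, and every weighting $w$ with total weight $\omega$.
\begin{itemize}
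\item[(a)] Suppose that all nonzero codewords have weight at least $d>0$, and
that $\tau\geq K(\log n)/d$. Let $R$ contain each coordinate $i$ independently
with probability $1-e^{-\tau w_i}$. Then, with probability at least $1/2$, the
set $R$ meets every nonzero codeword.
\item[(b)] Some nonzero codeword has weight at most $K(\log n)\,\omega/k$.
\item[(c)] If $\mfD$ omits some graphic code, then some nonzero codeword has
weight at most $K\omega/k$.
\item[(d)] If the weights are polynomially bounded integers, then a nonzero
codeword of minimum weight can be found efficiently.
\end{itemize}
\label{prop:light}
\end{proposition}

A proof is given in Appendix~\ref{app:light}. The random shortening used in (a)
and (d) goes back to Prange \cite{prange} and, for cuts, to Karger
\cite{karger}; see \cite{CCZ} for regular codes. The proof of (c) follows an
idea of Davies \emph{et al.}\ \cite{davies}, who applied Haussler's packing
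argument to the fundamental circuits of a matroid.

We will apply the proposition to dual codes, in the following form.

\begin{definition}
Let $g=g(n)\geq 1$ be polynomially bounded. A class of codes is
\emph{$g$-light} if the following can be done efficiently. Given a length-$n$
code $\cC$ in the class, a subspace $\cH\subset\cC^\perp$ of codimension
$m\geq1$, and a weighting $\mu$ with polynomially bounded integer values, find
$h\in\cC^\perp-\cH$ such that
$$
\mu(h)\leq g\,\mu([n])/m.
$$
\end{definition}

\begin{proposition}\label{prop:glight}
\mbox{}
\begin{itemize}
\item[(a)] Every proper minor-closed family is $O(\log n)$-light.
\item[(b)] Every minor-closed family that omits some co-graphic code is
$O(1)$-light.
\item[(c)] The class of codes given by parity-check matrices with at most $g$
ones in each column is $g$-light.
\end{itemize}
\end{proposition}

\begin{proof}
For (a) and (b), let $I$ be an information set of $\cH$, and put
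$\cD=\cC^\perp[\,[n]-I\,]$. Then $\cD$ has dimension $m$, and
$\cD\cap\cH=\{0\}$. Apply parts (b)--(d) of Proposition~\ref{prop:light} to
$\cD$, regarded as a member of the family of duals.

For (c), at least $m$ rows of the matrix lie outside $\cH$. The weights of all
the rows add up to at most $g\,\mu([n])$. Take the lightest row outside $\cH$.
\end{proof}

For regular codes, the existence of parity-check matrices with column weight
$O(\log n)$ follows from a theorem of Knauer \cite{knauer}.

\section{Ordered Parity Checks\label{sec:order}}

Let $h_1,\ldots,h_r$ be an ordered basis of $\cC^\perp$, and let $\cC_t$ be the
code defined by the checks $h_1,\ldots,h_t$. Thus,
$$
\F_2^n=\cC_0\supset\cC_1\supset\cdots\supset\cC_r=\cC.
$$
The intermediate codes need not be minors of $\cC$, and we make no assumption
about their minors.

\begin{definition}
A word is \emph{$t$-odd} if it lies in $\cC_{t-1}-\cC_t$. A \emph{$t$-odd
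circuit} is a circuit of $\cC_{t-1}$ that is $t$-odd. A \emph{$t$-cluster} is a
non-empty union of $t$-odd circuits. The index $t$ is a \emph{pivot} of a set
$S$ if $S$ contains a $t$-odd word. The set of pivots of $S$ is denoted by
$\piv(S)$.
\end{definition}

Every $t$-odd word contains a $t$-odd circuit. The set $\piv(S)$ can only grow
when $S$ grows. Also, $\dim\cC_t[S]$ equals $|S|$ at $t=0$ and drops by one at
each pivot, so that
\begin{equation}
|\piv(S)|\leq|S|.
\label{eq:piv}
\end{equation}

\begin{example}
Let $\cC=\cC(\cG)$ for a connected graph with vertices $v_1,\ldots,v_{r+1}$,
and let $h_t$ be the check at $v_t$. The $t$-odd circuits are the paths from
$v_t$ to a later vertex whose internal vertices all precede $v_t$. Thus, $t$ is
a pivot of an edge set when that set contains such a path. This can be unlikely
for a random edge set even if $v_t$ has very large degree, provided that the
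vertices near $v_t$ come earlier in the order.
\end{example}

\subsection{Choosing the Order}
We want every index to be an unlikely pivot of a random set. The following
lemma is a form of the area theorem for the erasure channel \cite{AKtB}.

\begin{lemma}
Let $\cD$ be any code, let $G$ be a set of coordinates, and let $F$ be an
$s$-random subset of $G$, where $0<s<1$. Then
$$
\E\,|\supp\cD[F]|\leq\frac{s}{1-s}\,\dim\cD[G].
$$
\label{lem:area}
\end{lemma}

\begin{proof}
Let $G_u$ be a $u$-random subset of $G$, and put $\phi(u)=\E\dim\cD[G_u]$. For
$i\notin S$, the difference $\dim\cD[S\cup\{i\}]-\dim\cD[S]$ is $1$ if
$i\in\supp\cD[S\cup\{i\}]$, and is $0$ otherwise. Therefore,
$$
\phi'(u)=\sum_{i\in G}\Pr\bigl[i\in\supp\cD[G_u\cup\{i\}]\bigr],
$$
which is non-decreasing in $u$. It follows that
$(1-s)\phi'(s)\leq\phi(1)=\dim\cD[G]$. The expectation in the lemma equals
$s\phi'(s)$.
\end{proof}

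\begin{theorem}
Let $\cC$ belong to a $g$-light class and tolerate erasure rate $q>0$. Given
$\cC$ and $q$, one can efficiently find an ordered basis of $\cC^\perp$ such
that, for a $\frac{q}{16g}$-random subset $F$ of $[n]$,
\begin{equation}
\Pr[t\in\piv(F)]\leq 3/4\qquad\text{for }t=1,\ldots,r.
\label{eq:good}
\end{equation}
\label{thm:order}
\end{theorem}

\begin{proof}
Let $G$ be a $q$-random subset of $[n]$, and obtain $F$ as a
$\frac1{16g}$-random subset of $G$. Suppose that $h_1,\ldots,h_{t-1}$ have been
chosen. Put $m=r-t+1$, and define
$$
\mu_i=\Pr\bigl[\,\cC[G]=\{0\}\text{ and }i\in\supp\cC_{t-1}[F]\,\bigr].
$$
The code $\cC$ has codimension $m$ in $\cC_{t-1}$. So $\cC[G]=\{0\}$ implies
$\dim\cC_{t-1}[G]\leq m$. Applying Lemma~\ref{lem:area} for each such $G$, we
get
$$
\mu([n])\leq\frac{m}{16g-1}\leq\frac{m}{15g}.
$$

The event defining $\mu_i$ can be tested by Gaussian elimination. From
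polynomially many samples, we efficiently obtain empirical frequencies
$\hat\mu_i$ with $|\hat\mu_i-\mu_i|\leq1/(32gn)$ for all $i$. After scaling,
these form an integer weighting. Since the class is $g$-light, we can find a
check $h_t$ outside the span of $h_1,\ldots,h_{t-1}$ with
$$
\hat\mu(h_t)\leq\frac{g}{m}\left(\frac{m}{15g}+\frac1{32g}\right)
\leq\frac1{15}+\frac1{32}.
$$
Hence, $\mu(h_t)\leq\frac1{15}+\frac1{16}<\frac14$.

If $t\in\piv(F)$, then $h_t$ meets $\supp\cC_{t-1}[F]$. Consequently,
$$
\Pr[t\in\piv(F)]\leq\Pr[\cC[G]\neq\{0\}]+\mu(h_t)\leq3/4.
$$
This probability is unaffected by the later choices.
\end{proof}

Note that the last checks in the order may have large Hamming weight. What
matters is that, when few checks remain, the earlier checks have already left
little ambiguity for them to meet.

\subsection{Counting Clusters}
For the rest of this section, fix an ordered basis satisfying (\ref{eq:good}),
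and set
\begin{equation}
\eta=\frac{q}{64g}.
\label{eq:eta}
\end{equation}
Two sets without a common pivot do not interact in any of the codes $\cC_t$.

\begin{lemma}
If $S$ and $T$ are disjoint and $\piv(S)\cap\piv(T)=\emptyset$, then
$\cC_t[S\cup T]=\cC_t[S]\oplus\cC_t[T]$ for all $t$.
\label{lem:split}
\end{lemma}

\begin{proof}
This is clear for $t=0$. Assume that it holds for $t-1$, and let
$x\in\cC_t[S\cup T]$. Then $x\cap S$ and $x\cap T$ both lie in $\cC_{t-1}$.
They cannot both be $t$-odd, so one of them lies in $\cC_t$. As their sum lies
in $\cC_t$, so does the other.
\end{proof}

\begin{theorem}
For each $t$, we have $\sum_U\eta^{|U|}\leq1$, where the sum is over all
$t$-clusters $U$.
\label{thm:count}
\end{theorem}

\begin{proof}
Let $F$ be as in Theorem~\ref{thm:order}, so that $F$ is $4\eta$-random. For a
$t$-cluster $U$, let $E_U$ be the event that $U\subset F$ and
$\piv(F-U)\cap\piv(U)=\emptyset$.

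The events $\{u\notin\piv(F)\}$ are decreasing in $F$, and each has probability
at least $1/4$. Decreasing events in a product space are positively correlated,
by Harris's inequality \cite{harris}. Together with (\ref{eq:piv}), this gives
$$
\Pr[\piv(F-U)\cap\piv(U)=\emptyset]\geq
\Pr[\piv(F)\cap\piv(U)=\emptyset]\geq4^{-|U|}.
$$
The set $F-U$ is independent of $F\cap U$. Therefore,
$\Pr[E_U]\geq(4\eta)^{|U|}4^{-|U|}=\eta^{|U|}$.

Suppose that $E_U$ occurs. By Lemma~\ref{lem:split}, each circuit of
$\cC_{t-1}$ contained in $F$ lies in $U$ or in $F-U$. Since $t$ is a pivot of
$U$, it is not a pivot of $F-U$. So $U$ is exactly the union of the $t$-odd
circuits contained in $F$. Thus $F$ determines $U$, the events $E_U$ are
mutually exclusive, and their probabilities sum to at most $1$.
\end{proof}

In particular, there are at most $\eta^{-\ell}$ $t$-odd circuits of size at
most $\ell$. They can be listed by the following recursion.

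\begin{lemma}
Each circuit of $\cC_t$ is either a circuit of $\cC_{t-1}$ or a disjoint union
of two $t$-odd circuits. Consequently, the $t$-odd circuits of size at most
$\ell$ can be listed, for all $t$, in time polynomial in $n$ and
$\eta^{-\ell}$.
\label{lem:list}
\end{lemma}

\begin{proof}
Let $c$ be a circuit of $\cC_t$ that properly contains a circuit $b$ of
$\cC_{t-1}$. By the minimality of $c$, the circuit $b$ is $t$-odd. So $c-b$ is
$t$-odd, and contains a $t$-odd circuit $b'$. Then $b\cup b'\in\cC_t$, which
forces $c=b\cup b'$.

The circuits of $\cC_0$ are the singletons. Given the circuits of $\cC_{t-1}$
of size at most $\ell$, keep those that satisfy $h_t$, form all disjoint unions
of two of the others, and retain the unions that have size at most $\ell$ and
are circuits of $\cC_t$. The last condition is tested by Gaussian elimination.
Each step adds at most $\eta^{-2\ell}$ sets to the list.
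\end{proof}

We need one more property of clusters.

\begin{lemma}
Let $U$ be the union of the $t$-odd circuits contained in a set $S$. Then
$x-U\in\cC_t$ for every $x\in\cC_{t-1}[S]$.
\label{lem:sep}
\end{lemma}

\begin{proof}
Extend each $x\in\cC_{t-1}[S]$ by a new coordinate $*$ carrying the bit
$h_t\cdot x$. Each circuit of $\cC_{t-1}[S]$ extends to a circuit of the
extended code. Moreover, the circuits of the extended code that contain $*$ are
precisely the extensions of the $t$-odd circuits. So $U$ is the set of
coordinates that share a circuit with $*$. By the transitivity property quoted
in Section~\ref{sec:prelim}, a circuit of $\cC_{t-1}[S]$ that meets $U$ is
contained in $U$. Now write $x$ as a disjoint union of circuits. The set $x-U$
is the union of those that miss $U$, and none of these is $t$-odd.
\end{proof}

\section{Application: ML Decoding\label{sec:ML}}

We can now describe the decoder. Given the ordered checks and a bound $\ell$,
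it first lists the $t$-odd circuits of size at most $\ell$. This step does not
depend on the received word. It then proceeds as follows.
\begin{itemize}
\item[(D1)] Let $z_0$ minimize the cost over $\F_2^n$. This is the
coordinatewise hard decision.
\item[(D2)] For $t=1,\ldots,r$: if $z_{t-1}$ satisfies $h_t$, set
$z_t=z_{t-1}$. Otherwise, set $z_t=z_{t-1}+c$, where $c$ minimizes
$\cost(z_{t-1}+c)$ among the listed $t$-odd circuits. If there is no such
circuit, declare failure.
\item[(D3)] Output $z_r$.
\end{itemize}
Without the bound on the size of $c$, this would always be an ML decoder.

\begin{lemma}
Suppose that $z$ minimizes the cost over $\cC_{t-1}$, and that $z\notin\cC_t$.
Then there is a $t$-odd circuit $c$ such that $z+c$ minimizes the cost over
$\cC_t$.
\label{lem:exchange}
\end{lemma}

\begin{proof}
Let $z'$ minimize the cost over $\cC_t$. Both $z$ and $z'$ have finite cost,
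since the transmitted codeword does. Write $z+z'$ as a disjoint union of
circuits $c_1,\ldots,c_j$ of $\cC_{t-1}$, with $c_1$ being $t$-odd. By
disjointness,
$$
\cost(z')-\cost(z)=\sum_{i=1}^j\bigl(\cost(z+c_i)-\cost(z)\bigr).
$$
Each term is non-negative, by the choice of $z$. Hence
$\cost(z+c_1)\leq\cost(z')$, and $z+c_1\in\cC_t$.
\end{proof}

The next theorem, our main result, shows that short circuits are almost always
enough.

\begin{theorem}
Fix a $g$-light class of codes and constants $\epsilon,a>0$. There is a
randomized polynomial-time algorithm with the following property. Let $\cC$ be
a length-$n$ code in the class that tolerates erasure rate $q>0$. Let any
codeword be sent over a binary-input discrete memoryless channel with
$$
Z\leq\left(\frac{q}{128\,g}\right)^{2+\epsilon}.
$$
Then the algorithm, given $\cC$, $q$ and the log-likelihoods, outputs an ML
codeword with probability at least $1-n^{-a}$. The probability is over the
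channel noise and the algorithm's coins.

In particular, this holds with $g=O(\log n)$ for every proper minor-closed
family. It holds with $g=O(1)$ for every minor-closed family that omits a
co-graphic code, and for codes given by parity-check matrices of bounded column
weight.
\label{thm:main}
\end{theorem}

\begin{proof}
Construct the ordered basis of Theorem~\ref{thm:order}, with failure
probability at most $n^{-a}/2$. With $\eta$ as in (\ref{eq:eta}), put
$$
\ell=\left\lfloor\frac{2(a+2)\log n}{\epsilon\log(1/\eta)}\right\rfloor .
$$
Then $\eta^{-\ell}\leq n^{2(a+2)/\epsilon}$. By Lemma~\ref{lem:list}, the
decoder runs in polynomial time. (We stop it if, for some $t$, more than
$\eta^{-\ell}$ $t$-odd circuits are listed. This can happen only if the
construction of the basis failed.)

Call a set $U$ \emph{bad} if it has a subset $S$ with $|S|\geq|U|/2$ and
$\lambda(S)\leq0$. The hypothesis gives $2\sqrt Z\leq\eta^{1+\epsilon/2}$. So,
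by (\ref{eq:bhatt}),
$$
\Pr[U\text{ is bad}]\leq2^{|U|}Z^{|U|/2}\leq\eta^{(1+\epsilon/2)|U|}.
$$
By Theorem~\ref{thm:count}, the probability that, for some $t$, there is a bad
$t$-cluster of size greater than $\ell$ is at most
$$
r\,\eta^{\epsilon(\ell+1)/2}\leq n\cdot n^{-a-2}\leq n^{-a}/2 .
$$
Assume that there is no such cluster. We show by induction that $z_t$ minimizes
the cost over $\cC_t$.

This is true for $t=0$, and the induction step is trivial if $z_{t-1}\in\cC_t$.
Otherwise, let $c$ be the circuit given by Lemma~\ref{lem:exchange} for
$z=z_{t-1}$. It is enough to prove that $|c|\leq\ell$. Let $x^\circ$ be the
transmitted codeword, and put
$$
x=x^\circ+z_{t-1},\qquad x'=x+c .
$$
Then $x$ minimizes $\lambda$ over $\cC_{t-1}$, and $x'$ minimizes $\lambda$
over $\cC_t$. Let $U$ be the union of the $t$-odd circuits contained in
$x\cup x'$. This is a $t$-cluster containing $c$. By Lemma~\ref{lem:sep}, both
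$x-U$ and $x'-U$ lie in $\cC_t$. The optimality of $x$ and $x'$ now gives
$$
\lambda(x\cap U)\leq0\qquad\text{and}\qquad\lambda(x'\cap U)\leq0 .
$$
The sets $x\cap U$ and $x'\cap U$ cover $U$, so one of them has at least
$|U|/2$ elements. Hence $U$ is bad, and $|c|\leq|U|\leq\ell$.

The last paragraph of the theorem follows from Proposition~\ref{prop:glight}.
\end{proof}

We next restate the theorem in terms of noise thresholds. Error probabilities
here are block error probabilities for a uniformly chosen codeword.

\begin{corollary}
Consider a sequence of codes, with lengths $n\to\infty$, from a proper
minor-closed family. Assume one of the following:
\begin{itemize}
\item[(i)] the error probability of ML decoding tends to $0$ on some fixed BSC
with crossover probability $p_0\in(0,1/2)$;
\item[(ii)] the minimum distances are at least $\delta\log n$, for some fixed
$\delta>0$.
\end{itemize}
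Then some randomized polynomial-time decoder has error probability tending to
$0$ on the BSC with crossover probability $(\log n)^{-5}$. If the family omits
a co-graphic code, the same is true for some fixed crossover probability $p>0$.
Under (i), the latter conclusion also holds for any sequence of codes given by
parity-check matrices of bounded column weight.
\label{cor:threshold}
\end{corollary}

\begin{proof}
Assume (i). The BSC with crossover probability $p_0$ can be simulated by
erasing a $2p_0$-random set $G$ and filling it with random bits. If
$\cC[G]\neq\{0\}$, then every decoder errs with probability at least $1/2$. So,
for large $n$, the codes tolerate erasure rate $q=2p_0$. Apply
Theorem~\ref{thm:main} with $\epsilon=1/4$ and $a=1$. Since $Z\leq2\sqrt p$,
its hypothesis holds for $p=(\log n)^{-5}$ and large $n$ when $g=O(\log n)$. It
holds for a small fixed $p\leq p_0$ when $g=O(1)$. The ML error probability at
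$p$ is no larger than at $p_0$, and the result follows.

Assume (ii). By Proposition~\ref{prop:light}(a) with unit weights, the codes
tolerate erasure rate $q=e^{-\max\{K,2\}/\delta}$. So Theorem~\ref{thm:main}
applies as before, and it remains to bound the ML error probability. For large
$n$, no circuit of $\cC$ is a singleton. By Lemma~\ref{lem:list}, each circuit
of $\cC$ is then a $t$-cluster for some $t$. An ML error requires a circuit $c$
with $\lambda(c)\leq0$. As $Z\leq\eta^2$ and $\eta\leq q$,
Theorem~\ref{thm:count} and (\ref{eq:bhatt}) bound the probability of this by
$n\eta^{\delta\log n}\leq1/n$.
\end{proof}

The restriction to random noise in Theorem~\ref{thm:main} cannot be dropped
unless NP-hard problems have randomized polynomial-time algorithms. Barahona
\cite{barahona} proved that the maximum cut problem is NP-hard for graphs that
become planar when one vertex is deleted. The cut codes of these graphs form a
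minor-closed family that omits $\cC(K_6)^\perp$. Replacing every edge by the
same logarithmic number of parallel edges keeps the code in the family and
makes it tolerate erasure rate $1/2$. Finding a nearest codeword for an
arbitrary received word remains NP-hard.

Theorem~\ref{thm:main} says nothing about very noisy channels. For these, we
have the following result, which is proved in Appendix~\ref{app:noisy} using a
different decoder.

\begin{theorem}
Let $\mfC$ be a proper minor-closed family, and let $0<p<1/2$. There are a
constant $K'$ and a randomized polynomial-time decoder such that every
length-$n$ code in $\mfC$ with minimum distance at least $K'\log^3n$ is decoded
with error probability at most $1/n$ on the BSC with crossover probability $p$.
\label{thm:noisy}
\end{theorem}

Some assumption of this kind is necessary. Direct sums of repetition codes are
graphic, and when the blocks have length $o(\log n)$, no decoder is reliable on
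a fixed BSC.

\section{Concluding Remarks\label{sec:conclusion}}

The strongest statement one might hope for is that every sequence of codes from
a proper minor-closed family can be decoded in polynomial time all the way up
to its ML threshold. Our results fall short of this in two ways.

First, for families that contain all co-graphic codes,
Corollary~\ref{cor:threshold} gives an inverse polylogarithmic noise level
rather than a constant one. The logarithm in Proposition~\ref{prop:glight}(a)
cannot be removed, because the cut code of a cubic graph of logarithmic girth
has no parity check of sublogarithmic Hamming weight. A constant noise level for
all proper families would thus seem to require a combination of the two
decoders in this paper.

Second, even when $g$ is constant, we do not reach the ML threshold. Our proof
applies to all codes of bounded column weight, including ordinary LDPC codes,
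for which efficient decoding up to the ML threshold is not known in general. A
sharp result will probably have to use more about excluded minors than
Proposition~\ref{prop:glight}.

Finally, the decoder of Theorem~\ref{thm:main} does not certify that its output
is an ML codeword. It would be interesting to have, under the same hypotheses,
a decoder that is always exact and runs in expected polynomial time.

\appendix

\section{Proof of Proposition~\ref{prop:light}\label{app:light}}

A collection of words \emph{shatters} a set $T$ of coordinates if every pattern
on $T$ is the restriction of one of the words. The \emph{VC-dimension} of the
collection is the largest size of a shattered set. By the Sauer--Shelah lemma
\cite{sauer}, a collection of VC-dimension at most $u$ has at most $(j+1)^u$
distinct restrictions to any $j$ coordinates. All constants in this appendix
depend only on $\mfD$. We prove each part with its own constant, and then take
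$K$ to be the largest.

Choose a code outside $\mfD$ with generator matrix $[I\ B]$, where $B$ has size
$k_0\times r_0$. We may assume that $k_0,r_0\geq1$, by taking a direct sum with
a repetition code if necessary. Put $u=k_0+r_0$. Suppose that $[I\ A]$
generates a $k$-dimensional member of $\mfD$. For any submatrix $A'$ of $A$,
the matrix $[I\ A']$ generates a minor. So $B$ is not a submatrix of $A$, even
after permuting rows and columns. If the rows of $A$ shattered $u$ columns, we
could realize the rows of $B$ on $r_0$ of them, using the other $k_0$ columns to
keep the chosen rows distinct. Hence, the rows of $A$ have VC-dimension less
than $u$. The same holds for the columns. Allowing for the identity matrix, we
obtain the following.
\begin{itemize}
\item[(S1)] The rows of $[I\ A]$ have at most $2(j+1)^u$ distinct restrictions
to any $j$ coordinates.
\item[(S2)] The matrix $[I\ A]$ has at most $2(k+1)^u$ distinct columns.
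\end{itemize}

\begin{lemma}
There is a constant $\kappa$ with the following property. If a weighted code in
$\mfD$ has minimum weight at least $d>0$ and total weight at most $\beta d$,
then its dimension $k$ is at most $\kappa\beta^{2u}$.
\label{lem:dim}
\end{lemma}

\begin{proof}
We may assume that $k\geq1$, so that $\beta\geq1$. Draw
$j=\lceil2\beta\log k\rceil$ coordinates independently, with probabilities
proportional to their weights. Two given rows of $[I\ A]$ agree on all of them
with probability at most $e^{-j/\beta}\leq k^{-2}$. So some choice of
coordinates distinguishes all $k$ rows. By (S1),
$k\leq2\beta^u(2\log k+2)^u$. Choose $\kappa$ so that
$2(2\log k+2)^u\leq\sqrt{\kappa k}$ for all $k\geq1$.
\end{proof}

\begin{lemma}
There is a constant $v$ with the following property. If a weighted code
$\cD\in\mfD$ of length at most $n$ has minimum weight at least $d>0$, then it
has at most $(n+1)^v$ codewords of weight at most $2d$.
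\label{lem:few}
\end{lemma}

\begin{proof}
It suffices to bound the VC-dimension of these codewords. Suppose that they
shatter a set $T$ of size $2^j$. Label the elements of $T$ by $\{0,1\}^j$, and
choose codewords $x_1,\ldots,x_j$ of weight at most $2d$ such that $x_i$ agrees
on $T$ with the $i$th bit of the label. Their union $S$ has weight at most
$2jd$. By Lemma~\ref{lem:dim}, the code $\cD[S]$ has dimension
$k\leq\kappa(2j)^{2u}$. On the other hand, the $2^j-1$ coordinates in $S\cap T$
give distinct columns in any generator matrix of $\cD[S]$. By (S2),
$$
2^j-1\leq2\bigl(\kappa(2j)^{2u}+1\bigr)^u,
$$
which bounds $j$ by a constant.
\end{proof}

\noindent\emph{Proof of (a)}: For $s=0,1,2,\ldots$, put
$$
\tau_s=\frac{v\log(n+1)+(s+2)\log2}{2^sd}.
$$
For a suitable $K$, we have $\sum_s\tau_s\leq K(\log n)/d\leq\tau$. So we may
suppose that $R$ contains independent random sets $R_0,R_1,\ldots$, where $R_s$
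is drawn like $R$ but with $\tau_s$ in place of $\tau$. Let $\cD_s$ be obtained
from $\cD$ by shortening at $R_0\cup\cdots\cup R_{s-1}$. Condition on $\cD_s$,
and suppose that its minimum weight is at least $2^sd$. By
Lemma~\ref{lem:few}, the probability that $R_s$ misses some nonzero codeword of
$\cD_s$ of weight at most $2^{s+1}d$ is at most
$$
(n+1)^v\exp(-\tau_s2^sd)=2^{-s-2}.
$$
With probability at least $1/2$, this happens for no $s$. In that case,
$\cD_s=\{0\}$ as soon as $2^sd>\omega$. \qed

\medskip\noindent\emph{Proof of (b)}: Let $d$ be the minimum weight, which we
may assume to be positive. Apply (a) with $\tau=K(\log n)/d$. A set meeting all
nonzero codewords has at least $k$ elements. Hence,
$k/2\leq\E|R|\leq\tau\omega$, that is, $d\leq2K(\log n)\omega/k$. \qed

\medskip\noindent\emph{Proof of (c)}: We use two published results. Geelen and
Whittle \cite{GW} proved that, for each $s$, a simple binary matroid of rank
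$j$ with no $M(K_s)$-minor has $O(j)$ elements. Haussler \cite{haussler} proved
that if a random word $(b_1,\ldots,b_j)$ takes its values in a collection of
VC-dimension at most $u'$, then
\begin{equation}
\sum_{i=1}^j\E\operatorname{Var}\bigl(b_i\mid(b_{i'})_{i'\neq i}\bigr)\leq u'.
\label{eq:haussler}
\end{equation}

Every graph is a minor of a complete graph, so $\mfD$ omits some $\cC(K_s)$.
Let $[I\ A]$ generate $\cD$. If $A'$ consists of $j$ columns of $A$, then
$[A'^{\,T}\ I]$ is a rank-$j$ parity-check matrix of a punctured code of $\cD$.
By the first result, it has $O(j)$ distinct columns. So there is a constant $c$
such that the rows of $[I\ A]$ have at most $cj$ distinct restrictions to any
$j\geq1$ coordinates. In particular, their VC-dimension is at most a constant
$u'$.

Let $d$ be the minimum weight. We may assume that $d>0$ and $k\geq2$. Put
$j=\lfloor k/(2c)\rfloor+1$, and draw $j$ coordinates independently, with
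probabilities proportional to their weights. Let $(b_1,\ldots,b_j)$ be the
entries, in these coordinates, of a uniformly random row of $[I\ A]$. The first
$j-1$ coordinates divide the rows into at most $k/2$ classes. Two independent
random rows from a class of size $N$ differ in the $j$th coordinate with
probability at least $(1-1/N)d/\omega$. This probability is twice the expected
variance of $b_j$ within the class. The class itself has probability $N/k$. So,
on average over the coordinates drawn, the last term in (\ref{eq:haussler}) is
at least $d/(4\omega)$. By symmetry, so is every term. Hence,
$d\leq4u'\omega/j\leq8cu'\omega/k$. \qed

\medskip\noindent\emph{Proof of (d)}: Nonzero codewords of weight $0$ can be
found by Gaussian elimination. Otherwise, let $c$ be a codeword of minimum
weight $d\geq1$. For any codeword $b\notin\{0,c\}$,
$$
2w(b-c)+d=w(b)+w(b+c)\geq2d,
$$
where $b-c$ denotes set difference. Thus, puncturing $\cD$ at $c$ maps every
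such $b$ to a word of weight at least $d/2$.

Let $d_0$ be the power of two with $d_0\leq d<2d_0$. Draw $R$ as in (a), with
$\tau=2K(\log n)/d_0$. It misses $c$ with probability
$e^{-\tau d}\geq n^{-4K}$. Independently, by (a), the set $R-c$ meets all
codewords other than $0$ and $c$ with probability at least $1/2$. When both
events occur, $c$ is the only nonzero codeword that misses $R$, and Gaussian
elimination finds it. Repeat this polynomially many times for each of the
$O(\log n)$ possible values of $d_0$, and keep the lightest nonzero codeword
found. \qed

\section{Proof of Theorem~\ref{thm:noisy}\label{app:noisy}}

The decoder is a form of statistical decoding \cite{aljabri}. Its variance is
bounded through the overlap of two random parity checks, much as is done for
random paths in \cite{AMMSS}.

Let $\cC$ be a nonzero code in $\mfC$, of length at most $n$ and minimum
distance $d\geq K'\log^3n$. We will choose a coordinate $e\in\supp\cC$, without
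looking at the received word, and estimate the transmitted bit $x_e$ with error
probability at most $2n^{-3}$. Whether the estimate is correct will depend only
on the noise and the decoder's coins.

This is enough. Add to the received word a codeword having the estimated value
at $e$, shorten at $e$, and repeat. Shortening does not decrease the minimum
distance. As long as the estimates are correct, each stage sees a codeword of
the shortened code plus the original noise. A union bound over at most $n$
stages gives error probability at most $2n^{-2}\leq1/n$.

Let $K$ be a constant for which Proposition~\ref{prop:light} holds both for
$\mfC$ and for the family of its duals. Let $E=\supp\cC$ and $k=\dim\cC$, so
that $k\leq K(\log n)|E|/d$. Put
$$
L=2K\log n,\quad\beta=1-2p,\quad b=\beta^{-2}-1,\quad
\rho=\min\Bigl\{1,\frac1{50bL}\Bigr\},\quad m=\lceil20\log n\rceil .
$$
Choose $K'$ so large that $d\geq200Km(\log n)/\rho$.

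\medskip\noindent\emph{Recovery sets.}
Given $X\subset E$, start with $Y=X$ and repeat the following while
$|Y|\geq2k$. The code $\cC^\perp[Y]$ has dimension at least $|Y|/2$. So, by
parts (b) and (d) of Proposition~\ref{prop:light}, we can find a nonzero
$h\in\cC^\perp[Y]$ with $|h|\leq L$. (The search is repeated until it succeeds.
A polynomial time limit changes the final error probability negligibly.) Pick
an element $i\in h$, call $h-\{i\}$ its \emph{recovery set}, and remove $i$
from $Y$. Fewer than $2k$ elements of $X$ are left without a recovery set.

Now colour each element of $E$ independently and uniformly with one of $m$
colours. For $e\in E$ and a colour $j$, let $X$ consist of $e$ and a
$\rho$-random subset of the $j$th colour class. Run the above procedure on $X$,
without treating $e$ specially. Let $\pi(e,j)$ be the probability, given the
colouring, that $e$ gets no recovery set.

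On average over the colouring, $X$ is a $(\rho/m)$-random subset of $E$,
conditioned to contain $e$. Therefore, for each $j$,
$$
\sum_{e\in E}\E\,\pi(e,j)\leq2km/\rho\leq|E|/100 .
$$
Apply Markov's inequality twice. With probability at least $1/2$, a random
colouring and a random $e$ satisfy $\pi(e,j)\leq1/25$ for at least half of the
colours. The values $\pi(e,j)$ can be estimated by sampling. So we can
efficiently find a colouring, a coordinate $e$, and at least $m/2$ colours $j$
with $\pi(e,j)\leq1/2$.

\medskip\noindent\emph{Estimating $x_e$.}
Fix one of these colours. Let $T$ be the recovery set of $e$, conditioned on
its existence. Then $T$ lies in the colour class and $|T|\leq L$. Also,
$\Pr[S\subset T]\leq2\rho^{|S|}$ for every set $S$. If $y$ is the received
word, put
$$
f_T=\beta^{-|T|}(-1)^{\sum_{i\in T}y_i}.
$$
Since $\sum_{i\in T}x_i=x_e$, we have $\E f_T=(-1)^{x_e}$. For an independent
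copy $T'$ of $T$, and the same received word,
\begin{align*}
\E f_Tf_{T'}&=\E(1+b)^{|T\cap T'|}
=\E\sum_{S\subset T}b^{|S|}\Pr[S\subset T']\\
&\leq1+2\bigl((1+b\rho)^L-1\bigr)\leq1+\frac1{20}.
\end{align*}
Moreover, $f_T^2\leq\beta^{-2L}$, which is polynomial in $n$. Hence, the
average of $f_T$ over $\lceil20\beta^{-2L}\rceil$ independent choices of $T$
has variance at most $1/10$. By Chebyshev's inequality, its sign is
$(-1)^{x_e}$ with probability at least $9/10$.

Different colours use disjoint coordinates, so their estimates are independent.
Take a majority vote, breaking all ties at random. By Hoeffding's inequality,
the vote is wrong with probability at most $e^{-0.16m}\leq n^{-3}$. Allowing a
further $n^{-3}$ for the failure of the randomized searches completes the
proof. \qed

\end{document}
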